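# Horizon-Free No-Harm Guarantees for Error-Guided Bellman Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-Guided Bellman Calibration (GBC) corrects a value predictor by binning states along a model of its error and adding one constant per bin. We ask whether this correction can make the predictor worse. Existing worst-case bounds allow an increase that grows with the horizon. We prove that converged GBC never increases the span of the error if the axis sorts states by their error and the calibration distribution is an occupancy distribution of the target policy. This holds for all dynamics, discounts, and numbers of bins.

The result follows from a new bound for state aggregation under such distributions: the sup-norm error is at most the sum of the within-bin oscillations. We find the exact worst case, which replaces the classical factor $1/(1-\gamma)$ by $(1-\gamma^B)/(1-\gamma)$ for $B$ bins. No estimator based on independent transitions has a smaller factor.

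Each ingredient of the guarantee is needed. We compute the exact penalty for off-policy calibration and show that interval histograms are the only safe finite-dimensional linear calibrators with an intercept. We also show that repeated calibration along the exact Bellman residual converges on all finite on-policy problems if and only if $\gamma<1/\sqrt2$.

## 1 Introduction

Post-hoc calibration is applied to value predictors that are already useful. Whoever applies it needs to know that it will not spoil them. In regression this is automatic, since adding the population mean residual of each bin cannot increase the squared error. In value estimation the targets are bootstrapped, so the correction in one bin feeds into the targets of the others, and errors can accumulate.

Morimura (2026) introduced GBC, which bins states by a learned model $\hat e$ of the prediction error $e$ and fits an additive correction by iterated Bellman regression. In all of that paper's experiments, GBC improves on the given predictor. Its bounds, however, multiply the error remaining within the bins by $1/(1-\gamma)$. For a fixed number of bins and a long horizon, they allow the output to be far worse than the input, even if $\hat e=e$. This raises the question studied here: *can calibrating along the error make the error larger?*

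The answer has a geometric explanation. The errors in one bin occupy an interval, and calibration translates each of the $B$ intervals. Under a stationary distribution, the flow into any set of bins equals the flow out of it. We show that this prevents a gap between the translated intervals and forces their union to contain zero. The new error is therefore bounded by the sum of their lengths. For a general axis, this sum can be $B$ times the span of $e$. For an axis that sorts states by their error, the original intervals do not overlap, and the sum is at most the span.

Our results fall into three groups.

- **Guarantees.** We give a horizon-free bound for any axis (Theorem 4) and deduce the no-harm property of the error axis (Theorem 6). We also give a finite-sample version (Theorem 11).
- **Necessity.** The guarantee fails for off-policy calibration distributions (Proposition 8), for other linear calibrator classes (Theorem 9), and for the axis targeted by temporal-difference (TD) training (Theorem 10).
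- **Optimality.** The on-policy bound is the exact worst case for every error function, partition, and discount (Proposition 5). No estimator improves on its approximation factor (Theorem 12).

**Related work.** GBC builds on the Bellman calibration of van der Laan and Kallus (2025), whose comparison with the base predictor also carries a factor $1/(1-\gamma)$. For fixed bins, the population limit of GBC is an instance of biased aggregation (Bertsekas, 2019). Binning by the Bellman residual goes back to Bertsekas and Castañon (1989).

The standard sup-norm bound for aggregation is the largest within-bin oscillation divided by $1-\gamma$ (Tsitsiklis and Van Roy, 1996). Li and Bertsekas (2025) extend it to soft aggregation and ask whether a good choice of aggregate states can improve it. Theorems 4 and 6 give such an improvement for policy evaluation with occupancy weights.

Under a stationary distribution, the $L^2$ approximation factor is $(1-\gamma^2)^{-1/2}$ (Tsitsiklis and Van Roy, 1997, 1999). Yu and Bertsekas (2010) and Mou et al. (2020) refine it using properties of the dynamics. Mou et al. (2020) and Amortila et al. (2023) prove lower bounds that grow with the horizon, in the on-policy $L^2$ norm and the off-policy sup norm, respectively. Van Roy (2006) and Russo (2020) show that on-policy weighting saves a horizon factor in the performance of aggregated policies. Our bound concerns the value error at every state and involves no mixing parameter.

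Our main argument is a form of discrete maximum principle. For reversible chains, the fixed point solves a weighted least-squares problem, and the result is related in spirit to the weight-independent projection bounds of Stewart (1989) and Vavasis (1994). We do not assume reversibility.

## 2 Setup

**Value function and base predictor.** A target policy $\pi$ induces a Markov kernel $P$ on a measurable state space $\mathcal S$ and a bounded mean reward $r_\pi$. For $\gamma\in(0,1)$, let $Tv:=r_\pi+\gamma Pv$, with fixed point $v_0$. A bounded base predictor $\hat v$ has error $e:=v_0-\hat v$. Every pair $(P,e)$ arises from some reward, namely $r_\pi=(I-\gamma P)(\hat v+e)$, so our examples specify $e$ directly.

The span of a function is $\mathrm{sp}(h):=\sup h-\inf h$. Thus $\mathrm{sp}(e)$ is the largest error in a predicted difference between two states. We write $\rho$ for the calibration distribution and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. Unless stated otherwise, $S\sim\rho$ and $S'\sim P(S,\cdot)$.

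**Error-guided calibration.** An axis $\hat e:\mathcal S\to\mathbb R$ and a partition of $\mathbb R$ into intervals $I_1,\dots,I_B$ define bins $\mathcal S_j:=\{\hat e\in I_j\}$. We discard empty bins and assume that the others have positive mass. Let $\Pi$ replace a function by its $\rho$-average on each bin. The population GBC iteration is
$$v^{(0)}=\hat v,\qquad v^{(k+1)}=\hat v+\Pi(Tv^{(k)}-\hat v).$$
It is a $\gamma$-contraction in the sup norm. We write its limit as $v^\star=\hat v+u$ and call $f:=v_0-v^\star=e-u$ the *calibrated error*. Since $Tv^\star-v^\star=(I-\gamma P)f$, the correction $u$ is the unique binwise constant function for which
$$\mathbb E\big[(f(S)-\gamma f(S'))\,\mathbf 1\{S\in\mathcal S_j\}\big]=0,\qquad j=1,\dots,B. \tag{1}$$
Equivalently,
$$f=(I-\Pi)e+\gamma\Pi Pf. \tag{2}$$
Taking $\hat v=0$ gives the TD(0) fixed point with state aggregation.

**The axis.** Morimura (2026) considers two training targets for $\hat e$. Monte Carlo (MC) training estimates $e$, and TD training estimates the Bellman residual $(I-\gamma P)e$. Only the ordering induced by the axis will matter.

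**Definition 1 (Ordered axis).** For $\epsilon\ge0$, the axis is *$\epsilon$-ordered* if $\hat e(s)<\hat e(t)$ implies $e(s)\le e(t)+\epsilon$. It is *ordered* if this holds with $\epsilon=0$.

The exact MC target is ordered, as is any nondecreasing function of it. An axis is $\epsilon$-ordered whenever some nondecreasing function of it is uniformly within $\epsilon/2$ of $e$.

**The calibration distribution.** We measure how far $\rho$ is from being on-policy by one number.

**Definition 2 (Shift factor).** Let $C\in[1,\infty]$ be the smallest constant with $\rho P\le C\rho$, or $\infty$ if there is none. Set
$$\Lambda:=\max\Big\{1,\ \frac{1-1/C}{1-\gamma}\Big\}.$$

We have $\Lambda=1$ exactly when $\gamma\rho P\le\rho$. This is equivalent to $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$ for some probability distribution $\nu$, as one sees by taking $\nu=(\rho-\gamma\rho P)/(1-\gamma)$. We then call $\rho$ an *occupancy distribution*. Every stationary distribution is one.

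## 3 Theory

We begin with a bound that holds for any axis (Section 3.1) and apply it to ordered axes (Section 3.2). We then examine the conditions of the resulting guarantee one at a time (Section 3.3). Section 3.4 treats finite samples and arbitrary estimators. The proofs are in Appendices A and B.

### 3.1 A Horizon-Free Bound

Let $\omega_j:=\sup_{\mathcal S_j}e-\inf_{\mathcal S_j}e$, and let $\omega_{(1)}\ge\dots\ge\omega_{(B)}$ be these oscillations in decreasing order. Define
$$G_1:=\sum_{j=1}^B\gamma^{j-1}\omega_{(j)},\qquad G_2:=\sum_{j=1}^B\gamma^{\lfloor (j-1)/2\rfloor}\omega_{(j)},\qquad \Omega:=\sum_{j=1}^B\omega_j,$$
so that $G_1\le G_2\le\Omega$.

**Lemma 3 (No gap).** Suppose $W:=\sup f>0$. Let $U$ be a nonempty union of bins, and set $m:=\inf_Uf$ and $m':=\max\{0,\sup_{U^c}f\}$, with $m'=0$ if $U=\mathcal S$. If $m>(1-1/\Lambda)W$, then $m\le\gamma m'$.

For $\Lambda=1$, the lemma says that no group of bins can have positive errors lying above those of all other bins. Applying it repeatedly gives the main bound.

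**Theorem 4 (Horizon-free bound).** For every $P$, $\rho$, $\gamma$, and choice of bins,
$$\|f\|_\infty\le\Lambda G_1,\qquad \mathrm{sp}(f)\le\Lambda G_2.$$
In particular, if $\rho$ is an occupancy distribution, then both quantities are at most $\Omega$, and
$$\|f\|_\infty\le\frac{1-\gamma^B}{1-\gamma}\,\max_j\omega_j. \tag{3}$$

The factor in Eq. (3) is always below the classical $1/(1-\gamma)$, and it never exceeds $B$. The next result shows that Theorem 4 gives the exact on-policy worst case.

**Proposition 5 (Sharpness).** Fix a finite state space, an error function $e$, and the bins.

(i) For each $\gamma$, the suprema of $\|f\|_\infty$ and $\mathrm{sp}(f)$ over all $\rho$ of full support and all $\rho$-reversible $P$ are $G_1$ and $G_2$, respectively.

(ii) For each $\rho$ of full support, there is a $\rho$-reversible $P$ for which $\mathrm{sp}(f)\to\Omega$ as $\gamma\to1$.

By part (ii), the horizon-free bound $\Omega$ cannot be lowered by using bins of equal mass.

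### 3.2 Calibration along an Ordered Axis

**Theorem 6 (No harm).** Let $\rho$ be an occupancy distribution.

(i) If the axis is $\epsilon$-ordered, then
$$\max\{\|f\|_\infty,\ \mathrm{sp}(f)\}\le\mathrm{sp}(e)+(B-1)\epsilon.$$
In particular, $\mathrm{sp}(v_0-v^\star)\le\mathrm{sp}(v_0-\hat v)$ for every ordered axis.

(ii) If the axis is ordered, then $\mathrm{sp}(v_0-v^{(K)})\le(1+2\gamma^K)\,\mathrm{sp}(e)$ for every $K$.

(iii) If $\hat e=e$ and the range of $e$ is cut into $B$ intervals of equal width, then $\mathrm{sp}(f)\le c_B\,\mathrm{sp}(e)$, where $c_B:=B^{-1}\sum_{j=1}^B\gamma^{\lfloor(j-1)/2\rfloor}$.

(iv) For any axis and any $\psi:\mathbb R\to\mathbb R$ of total variation $V<\infty$,
$$\|f\|_\rho\le V+\frac{\|e-\psi\circ\hat e\|_\rho}{\sqrt{1-\gamma}}.$$

Part (i) answers the question of the introduction. For an ordered axis it is uniform over interval partitions, so the bin edges may be chosen adaptively. It thereby covers any population fixed point of isotonic GBC on a finite state space with full support. Indeed, an isotonic fit equals the mean target on each of its level sets, and these are intervals of the axis.

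Part (iii) concerns *repeated calibration*, in which $v^\star$ becomes the new base predictor and the axis and bins are recomputed. Since $c_B<1$ for $B\ge3$, repeated calibration along the exact error converges geometrically for every discount. For example, $c_4=(1+\gamma)/2$.

Part (iv) allows the axis to be accurate only in mean square. The binning term in Morimura (2026, Theorem 14) is of order $V/((1-\gamma)\sqrt B)$. Part (iv) caps it at $V$, so that the horizon multiplies only the error of the axis.

**Remark 7 (Choice of norm).** The span cannot be replaced by $\|\cdot\|_\rho$ on both sides of the no-harm inequality. For small $\eta>0$, take four states with errors $(-1,-\eta,\eta,1)$ and masses $(\eta^2,\frac12-\eta^2,\frac12-\eta^2,\eta^2)$, and bin them by sign. The chain from Proposition 5(ii) joins the two outer states. As $\gamma\to1$, the calibrated errors of the two inner states come to differ by $2(1-\eta)$. Hence $\liminf\|f\|_\rho\ge(1-\eta)\sqrt{1-2\eta^2}$, whereas $\|e\|_\rho\le\sqrt3\,\eta$.

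### 3.3 Necessity of the Conditions

Theorem 6(i) uses an occupancy distribution, a histogram calibrator, and an ordered axis. We start with the distribution.

**Proposition 8 (Calibration distribution).**

(i) Fix $P$, $\rho$, and $\gamma$. The inequality $\|f\|_\infty\le\mathrm{sp}(e)$ holds for all $e$, all ordered axes, and all bins if and only if $\rho$ is an occupancy distribution.

(ii) Fix $\gamma$ and $C\in(1/\gamma,\infty)$. Over problems with this $C$ and an ordered axis, the supremum of $\mathrm{sp}(f)/\mathrm{sp}(e)$ equals $\Lambda$. It is approached with $\hat e=e$, three states, and two bins of equal mass.

Thus, for $C=2$ and $\gamma>1/2$, calibration along a perfect error axis can multiply the span by nearly $1/(2(1-\gamma))$. Importance weights on actions do not prevent this, because they leave $\rho$ unchanged.

Weights on states can prevent it. Reweighting $\rho$ to $(1-\gamma)\sum_t\gamma^t\rho P^t$ restores $\Lambda=1$. This is the weighting of emphatic TD (Sutton et al., 2016), and the weights are bounded under the occupancy coverage assumption of Morimura (2026).

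We turn to the calibrator. Let $\mathcal F$ be a finite-dimensional linear space of functions $\mathbb R\to\mathbb R$ that contains the constants. Replace $\Pi$ by the $L^2(\rho)$ projection onto $\{\theta\circ\hat e:\theta\in\mathcal F\}$. On a finite state space with stationary $\rho$ of full support, the iteration contracts in $\|\cdot\|_\rho$, so $f$ is well defined. Call $\mathcal F$ *safe* if $\mathrm{sp}(f)\le\mathrm{sp}(e)$ on every such problem with an ordered axis, for every $\gamma$.

**Theorem 9 (Calibrator class).** $\mathcal F$ is safe if and only if it consists of all functions that are constant on the cells of a finite partition of $\mathbb R$ into intervals.

Single points count as intervals here. Affine, polynomial, and continuous piecewise-linear calibrators are therefore all unsafe.

Finally, we consider the axis targeted by TD training, which is the default in GBC. We allow it to be learned exactly and binned without loss.

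**Theorem 10 (TD axis).** Let $\rho$ be stationary, let $\hat e=(I-\gamma P)e$, and let the bins be the level sets of $\hat e$.

(i) We have $\|f\|_\rho\le\gamma(1-\gamma^2)^{-1/2}\|e\|_\rho$.

(ii) For every even $B$, there is a problem on a cycle of $2B$ states, with $B$ bins of equal mass, on which each round of repeated calibration multiplies the span, the sup norm, and the $L^2(\rho)$ norm of the error by
$$\lambda(B,\gamma):=\frac{\gamma\sin(\pi/B)}{1-\gamma\cos(\pi/B)}.$$

Consequently, repeated calibration along the exact TD axis converges to $v_0$ on all finite problems with stationary $\rho$ of full support if and only if $\gamma<1/\sqrt2$.

Part (i) combines two known arguments, the progress bound for Bellman-error features (Parr et al., 2007) and the stationary approximation factor. Part (ii) shows that the threshold they yield is exact.

### 3.4 Finite-Sample Bounds and Optimality

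Consider $n$ i.i.d. transitions $(S_i,A_i,R_i,S_i')$, independent of $\hat v$, $\hat e$, and the bins. Let $w\le M$ be the density of $\rho\times\pi$ with respect to the law of $(S_i,A_i)$, assumed known, and set $w_i:=w(S_i,A_i)$. This covers on-policy data, action weights, and the state weights of Section 3.3. Starting from $\hat v^{(0)}=\hat v$, self-normalized GBC sets, for $s\in\mathcal S_j$,
$$\hat v^{(k+1)}(s)=\hat v(s)+\frac{\sum_{i:S_i\in\mathcal S_j}w_i\,[R_i+\gamma\hat v^{(k)}(S_i')-\hat v(S_i)]}{\sum_{i:S_i\in\mathcal S_j}w_i}.$$

**Theorem 11 (Finite-sample bound).** Suppose $|R_i+\gamma v_0(S_i')-v_0(S_i)|\le\sigma$ almost surely. Let $p:=\min_j\rho(\mathcal S_j)$ and $L:=\log(3B/\delta)$, and suppose $n\ge8ML/p$. With probability at least $1-\delta$, for all $K$,
$$\|\hat v^{(K)}-v_0\|_\infty\le\Lambda G_1+\underbrace{\frac{4(\sigma+2\Lambda G_1)}{1-\gamma}\sqrt{\frac{ML}{np}}}_{(\mathrm S)}+\underbrace{\gamma^K(\|e\|_\infty+\Lambda G_1)}_{(\mathrm I)},$$
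and $\mathrm{sp}(\hat v^{(K)}-v_0)\le\Lambda G_2+2(\mathrm S)+2(\mathrm I)$.

When $\Lambda=1$, the only terms that can be unbounded in the horizon are the statistical term and the iteration term, and these vanish as $n$ and $K$ grow. The theorem does not assume bounded iterates or coverage of the binned chain.

Could another method do better? Let $\mathcal M(B,\gamma,p)$ be the class of finite problems with $\hat v=0$, stationary $\rho$, observed rewards in $[-1,1]$, and $B$ bins of mass at least $p$. An estimator sees the state space, the axis, the bins, $\gamma$, and $n$ i.i.d. transitions $(S,R,S')$. It may be randomized, and it may return any function $\tilde v$ on $\mathcal S$.

**Theorem 12 (Optimality).** Fix $B$ and $\eta>0$, and let $\alpha,\varepsilon\ge0$.

(i) For each $\gamma$ there is $p>0$ such that the following holds for every $n$. If an estimator satisfies $\|\tilde v-v_0\|_\infty\le\alpha\max_j\omega_j+\varepsilon$ with probability at least $2/3$ on every problem in $\mathcal M(B,\gamma,p)$, then
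$$\alpha+2\varepsilon\ge\frac{1-\gamma^B}{1-\gamma}-\eta.$$

(ii) For all $\gamma$ close enough to one, the following holds for every $n$. If an estimator satisfies $\mathrm{sp}(\tilde v-v_0)\le\alpha\,\mathrm{sp}(e)+\varepsilon$ with probability at least $2/3$ on every problem in $\mathcal M(B,\gamma,1/B)$ with an ordered axis, then $\alpha+2\varepsilon\ge1-\eta$.

By Theorem 11, GBC attains $\alpha=(1-\gamma^B)/(1-\gamma)$ in (i) and $\alpha=1$ in (ii), with $\varepsilon\to0$ uniformly over these classes as $n,K\to\infty$. Hence Eq. (3) gives the exact optimal approximation factor for on-policy aggregation. Likewise, the factor one in Theorem 6(i) is the best that any method can guarantee at all horizons from an ordered axis.

## 4 Example

Table 1 evaluates the factor of Theorem 10(ii) at the three discounts used by Morimura (2026). Each entry is the ratio of the error after converged calibration to the error before it, with on-policy data and no estimation error.

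**Table 1.** Error ratio $\lambda(B,\gamma)$ for the exact TD axis on the cycle.

| | $\gamma=0.8$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|
| $B=4$ | 1.30 | 1.75 | 2.33 |
| $B=8$ | 1.17 | 2.04 | 4.44 |
| $B=32$ | 0.38 | 0.85 | 6.57 |

On each of these problems, any ordered axis has a span ratio of at most one. For $B=4$, the residuals are proportional to $\pm\cos(\pi/8)$ and $\pm\cos(3\pi/8)$, so their level sets are also the four equal-width bins. For $\gamma>1/\sqrt2$, the same binning rule therefore diverges under repetition with the TD target and contracts by at least the factor $(1+\gamma)/2$ with the MC target.

## 5 Conclusion

We asked whether error-guided calibration can make a value predictor worse. With an ordered axis and an occupancy distribution, its fixed point cannot increase the span of the error at any horizon. The underlying bound applies to all on-policy state aggregation, is exact in the worst case, and gives the optimal approximation factor. The guarantee is lost with off-policy state weights, other linear calibrators, or the TD axis.

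**Limitations.** The guarantee concerns the span and does not extend to root mean squared error (Remark 7). With finitely many iterations, we prove only the factor $1+2\gamma^K$. The statistical term still depends on the horizon, and we do not analyze how to learn an ordered axis or the state weights. The experiments of Morimura (2026) use a TD axis, off-policy calibration, and three iterations, so our results neither imply nor contradict the improvements reported there.

## A Proofs

### A.1 Proof of Lemma 3

Let $g:=(f-m)\mathbf 1_U\ge0$, and define
$$q:=\Pr(S\in U,S'\in U),\qquad q':=\Pr(S\in U,S'\notin U),\qquad Q:=\mathbb E[\mathbf 1_U(S)g(S')].$$
Summing Eq. (1) over the bins in $U$ gives
$$m(q+q')+\mathbb Eg(S)=\gamma\,\mathbb E[\mathbf 1_U(S)f(S')]\le\gamma(mq+Q+m'q').$$
We have $0\le Q\le(W-m)q$. We also have $\mathbb Eg(S)\ge Q/C$, because $Q\le\mathbb Eg(S')$ and $\rho P\le C\rho$; this is trivial if $C=\infty$. Since $\max\{\gamma-1/C,0\}=(1-\gamma)(\Lambda-1)$,
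$$(1-\gamma)mq+(m-\gamma m')q'\le\gamma Q-\mathbb Eg(S)\le(1-\gamma)(\Lambda-1)(W-m)q.$$
Rearranging,
$$(1-\gamma)\,[\Lambda m-(\Lambda-1)W]\,q+(m-\gamma m')\,q'\le0.$$
The bracket is positive by hypothesis, and $q+q'=\rho(U)>0$. If $m>\gamma m'$, the left-hand side would be positive. ∎

### A.2 Proof of Theorem 4

Let $l_j:=\inf_{\mathcal S_j}f$ and $h_j:=\sup_{\mathcal S_j}f$. Since $u$ is constant on each bin, $h_j-l_j=\omega_j$. Write $\omega_j=\omega_j^++\omega_j^-$, where the two terms are the lengths of the parts of $[l_j,h_j]$ above and below zero.

*Step 1 (A path of bins).* Suppose $W=\sup f>0$, and set $\tau:=(1-1/\Lambda)W\ge0$. Draw an arrow $i\to j$ whenever $l_i\le\gamma h_j$. Choose $j_1$ with $h_{j_1}=W$, and let $U$ be the union of the bins reachable from $j_1$, including $j_1$ itself.

Some bin in $U$ has $l_j\le\tau$. Otherwise Lemma 3 gives $0<m\le\gamma m'$. Then $m=l_i$ for a bin $i$ in $U$ and $m'=h_j$ for a bin $j$ outside $U$. This gives an arrow $i\to j$, contradicting the definition of $U$.

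Take a shortest path $j_1\to\dots\to j_r$ to a bin with $l_{j_r}\le\tau$. Its bins are distinct, and $l_{j_k}>\tau\ge0$ for $k<r$.

*Step 2 (Summing along the path).* For $k<r$,
$$h_{j_k}=\omega^+_{j_k}+l_{j_k}\le\omega^+_{j_k}+\gamma h_{j_{k+1}}.$$
At the last bin, $h_{j_r}\le\omega^+_{j_r}+\max\{l_{j_r},0\}\le\omega^+_{j_r}+\tau$. Hence $W\le\sum_k\gamma^{k-1}\omega^+_{j_k}+\tau$, which is
$$\max\{\sup f,0\}\le\Lambda\sum_{k=1}^r\gamma^{k-1}\omega^+_{j_k}. \tag{4}$$
If $\sup f\le0$, this holds with the empty path. Applying the argument to $-e$ gives distinct bins $i_1,\dots,i_{r'}$ with
$$\max\{-\inf f,0\}\le\Lambda\sum_{k=1}^{r'}\gamma^{k-1}\omega^-_{i_k}. \tag{5}$$

*Step 3 (Rearrangement).* Each sum in Eqs. (4) and (5) is at most $G_1$, so $\|f\|_\infty\le\Lambda G_1$. For the span, add the two inequalities. Let $x_j$ and $y_j$ be the coefficients of bin $j$ in the two sums, taken as zero where it is absent. Then
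$$\mathrm{sp}(f)\le\Lambda\sum_j(x_j\omega_j^++y_j\omega_j^-)\le\Lambda\sum_j\max\{x_j,y_j\}\,\omega_j.$$
Each power of $\gamma$ occurs at most twice among the numbers $\max\{x_j,y_j\}$. The last sum is therefore at most $G_2$. ∎

### A.3 Proof of Proposition 5

Let $a_j$ and $b_j$ minimize and maximize $e$ on bin $j$, so that $f(b_j)=f(a_j)+\omega_j$. Theorem 4 gives the upper bounds. It also gives $\|f\|_\infty\le\Omega$ in every construction below.

*(i)* Number the bins so that $\omega_1\ge\dots\ge\omega_B$. For $t\in(0,1)$, the *upward stack* on distinct bins $j_1,\dots,j_r$ is the following weighted graph. It has an edge $\{a_{j_k},b_{j_{k+1}}\}$ of weight $t^{r-k}$ for each $k<r$, and a loop of weight one at $a_{j_r}$. Add a loop of weight $t^B$ at every state. Let $P$ be the random walk on this graph, and let $\rho$ be proportional to the weighted degrees. Then $\rho$ has full support and $P$ is $\rho$-reversible.

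Let $t\to0$. Given $S\in\mathcal S_{j_k}$, with probability $1-O(t)$ the pair $(S,S')$ equals $(a_{j_k},b_{j_{k+1}})$ if $k<r$ and $(a_{j_r},a_{j_r})$ if $k=r$. Equation (1) gives
$$f(a_{j_k})=\gamma f(b_{j_{k+1}})+O(t)\quad(k<r),\qquad f(a_{j_r})=O(t).$$
Hence $f(b_{j_1})\to\sum_k\gamma^{k-1}\omega_{j_k}$. The stack on $1,\dots,B$ gives $G_1$.

Exchanging the roles of $a_j$ and $b_j$ gives a downward stack, with $f(a_{j_1})\to-\sum_k\gamma^{k-1}\omega_{j_k}$. For $B\ge2$, use an upward stack on the odd bins and a downward stack on the even bins. Then $f(b_1)-f(a_2)\to G_2$. For $B=1$, $\mathrm{sp}(f)=\omega_1=G_2$ always.

*(ii)* Number the bins in any order, and let $t:=\frac12\min_s\rho(s)$. Set $\rho(s)P(s,s')=t$ for both orientations of each edge $\{a_j,b_{j+1}\}$, $j<B$. Put the remaining probability on loops, which is possible because each state meets at most two edges. Sum Eq. (1) over $U=\mathcal S_1\cup\dots\cup\mathcal S_j$. The edges inside $U$ cancel by symmetry, leaving
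$$(1-\gamma)\,\mathbb E[f(S)\mathbf 1_U(S)]+\gamma t\,[f(a_j)-f(b_{j+1})]=0.$$
As $\gamma\to1$, each difference $f(a_j)-f(b_{j+1})$ tends to zero. Hence $f(b_1)-f(a_B)\to\Omega$. ∎

### A.4 Proof of Theorem 6

*(i)* Number the bins in increasing order of the axis. Then $\sup_{\mathcal S_j}e\le\inf_{\mathcal S_{j+1}}e+\epsilon$, so
$$\Omega=\sup_{\mathcal S_B}e-\inf_{\mathcal S_1}e+\sum_{j<B}\Big(\sup_{\mathcal S_j}e-\inf_{\mathcal S_{j+1}}e\Big)\le\mathrm{sp}(e)+(B-1)\epsilon. \tag{6}$$
Apply Theorem 4 with $\Lambda=1$.

*(ii)* The iteration gives $v_0-v^{(K)}=f+\gamma^K(\Pi P)^Ku$. The Markov operator $\Pi P$ does not increase spans. By (i), $\mathrm{sp}(f)\le\mathrm{sp}(e)$ and $\mathrm{sp}(u)=\mathrm{sp}(e-f)\le2\,\mathrm{sp}(e)$.

*(iii)* Each $\omega_j$ is at most $\mathrm{sp}(e)/B$, so $G_2\le c_B\,\mathrm{sp}(e)$. Discarding empty bins only removes terms.

*(iv)* The map $e\mapsto f$ is linear. Let $f_1$ and $f_2$ be the images of $\psi\circ\hat e$ and $e_2:=e-\psi\circ\hat e$. The oscillations of $\psi$ on disjoint intervals sum to at most $V$, so $\|f_1\|_\infty\le V$ by Theorem 4. The two terms in Eq. (2) are orthogonal in $L^2(\rho)$. Jensen's inequality and $\gamma\rho P\le\rho$ therefore give
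$$\|f_2\|_\rho^2=\|(I-\Pi)e_2\|_\rho^2+\gamma^2\|\Pi Pf_2\|_\rho^2\le\|e_2\|_\rho^2+\gamma\|f_2\|_\rho^2.$$
Thus $\|f_2\|_\rho\le\|e_2\|_\rho/\sqrt{1-\gamma}$, and the triangle inequality completes the proof. ∎

### A.5 Proof of Proposition 8

*(i)* Sufficiency is Theorem 6(i). Conversely, suppose $\gamma(\rho P)(A)>\rho(A)$ for a measurable set $A$. Then $A$ is neither empty nor all of $\mathcal S$. Take $\hat e=e=\mathbf 1_A$ and a single bin. Equation (1) gives
$$u=\frac{\rho(A)-\gamma(\rho P)(A)}{1-\gamma}<0,$$
so $\|f\|_\infty=1-u>1=\mathrm{sp}(e)$.

*(ii)* Theorem 4 and Eq. (6) bound the ratio by $\Lambda$. For the lower bound, take states $a,b,c$ with transitions $a\to b$, $b\to b$, and $c\to c$. Set
$$\rho=\Big(\frac{1-1/C}2,\ \frac1{2C},\ \frac12\Big),\qquad \hat e=e=(0,\,1,\,1+\eta),$$
and use the bins $\{a,b\}$ and $\{c\}$. The constant of Definition 2 is $C$. Equation (1) gives $f(c)=0$ and $f(b)-(1-1/C)=\gamma f(b)$, so $f(b)=\Lambda$. The ratio is at least $\Lambda/(1+\eta)$, and $\eta>0$ is arbitrary. ∎

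### A.6 Proof of Theorem 9

Interval histograms are safe by Theorem 6(i). Conversely, let $\mathcal F$ be safe and of dimension $d$. Call a set $X$ of $d$ reals an *interpolation set* if the evaluations at its points form a basis of the dual of $\mathcal F$. Point evaluations span the dual, so any set of points with independent evaluations extends to an interpolation set. For $y\in X$, let $\ell_y\in\mathcal F$ equal one at $y$ and zero on the rest of $X$.

*Step 1 (Constraints from safety).* Let $y,z\in X$ be distinct, and let $x\notin X$ satisfy $x<z$. We claim that
$$\ell_y(x)\le0\ \text{ if }y>z,\qquad \ell_y(x)\le1\ \text{ if }y<z. \tag{7}$$

Take as states the points of $(X\setminus\{z\})\cup\{x\}$ and two copies $z_0,z_1$ of $z$. The axis maps each state to its position. Let $e=0$ below $z$ and at $z_0$, and let $e=1$ above $z$ and at $z_1$. The axis is ordered, and $\mathrm{sp}(e)=1$.

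Set $f_0:=e-\mathrm{sign}(y-z)\,\ell_y\circ\hat e$. Then $f_0(z_0)=0$, $f_0(z_1)=1$, and $f_0$ takes values in $\{0,1\}$ on $X\setminus\{z\}$. Join each point of $X\setminus\{z\}$ to the copy of $z$ that has the same value of $f_0$. Let $P$ cross each edge in either direction with probability $1/d$ and otherwise stay in place. Let $\rho$ be uniform.

Since $P$ is symmetric, the fixed-point equations are the first-order conditions for minimizing the convex function
$$(1-\gamma)\|h\|_\rho^2+\frac\gamma2\,\mathbb E[(h(S)-h(S'))^2]$$
over $h\in\{e-\theta\circ\hat e:\theta\in\mathcal F\}$. The second term vanishes at $f_0$. Comparing the minimizer $f$ with $f_0$ shows that the difference of $f$ across every edge tends to zero as $\gamma\to1$.

Write $f-f_0=\theta_\gamma\circ\hat e$ with $\theta_\gamma\in\mathcal F$. The function $\theta_\gamma-\theta_\gamma(z)$ belongs to $\mathcal F$ and tends to zero on $X$, hence also at $x$. Therefore $\mathrm{sp}(f)\to\mathrm{sp}(f_0)$, and safety gives $\mathrm{sp}(f_0)\le1$. As $f_0$ takes the values zero and one, $f_0(x)=-\mathrm{sign}(y-z)\,\ell_y(x)$ lies in $[0,1]$. This proves Eq. (7).

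*Step 2 ($\mathcal F$ is a partition class).* Let $x_0<\dots<x_k$ be a minimal set of points with dependent evaluations. Since $\mathcal F$ contains the constants, $k\ge1$. Extend $\{x_1,\dots,x_k\}$ to an interpolation set, which cannot contain $x_0$. Every $\theta\in\mathcal F$ satisfies
$$\theta(x_0)=\sum_{i=1}^kc_i\,\theta(x_i),\qquad c_i=\ell_{x_i}(x_0).$$
Minimality gives $c_i\ne0$, and $\theta\equiv1$ gives $\sum_ic_i=1$.

Suppose $k\ge2$. Equation (7) with $z=x_1$ gives $c_i<0$ for $i\ge2$, so $c_1>1$. With $z=x_2$ and $y=x_1$, it gives $c_1\le1$, a contradiction. Hence $k=1$ and $c_1=1$.

It follows that distinct evaluation functionals are linearly independent, so there are exactly $d$ of them. They divide $\mathbb R$ into $d$ cells, and $\mathcal F$ is the space of all functions that are constant on each cell.

*Step 3 (The cells are intervals).* Suppose $x<z<y$, with $x$ and $y$ in one cell and $z$ in another. Choose an interpolation set containing $y$ and $z$. It omits $x$, and $\ell_y(x)=1$, contradicting Eq. (7). ∎

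### A.7 Proof of Theorem 10

*(i)* The residual $e-\gamma Pe$ is constant on each bin, so $(I-\Pi)e=\gamma(I-\Pi)Pe$. Stationarity makes $P$ nonexpansive in $L^2(\rho)$. Orthogonality in Eq. (2) then gives $\|f\|_\rho^2\le\gamma^2\|e\|_\rho^2+\gamma^2\|f\|_\rho^2$.

*(ii)* Let the chain move from $s$ to $s+1$ on $\mathbb Z_{2B}$, with $\rho$ uniform. Define
$$\beta:=\pi/B,\qquad \chi(s):=\exp\big(\mathrm i\beta(s+\tfrac12)\big),\qquad \zeta:=1-\gamma\exp(\mathrm i\beta).$$
Then $(I-\gamma P)\chi=\zeta\chi$. Take $e:=\mathrm{Re}(\chi/\zeta)$, whose residual is $\mathrm{Re}\,\chi$. The level sets of the residual are the $B$ pairs $\{s,-1-s\}$, and $\Pi(\mathrm{Im}\,\chi)=0$.

The function $u:=\mathrm{Re}\,\chi/\mathrm{Re}\,\zeta$ is constant on each bin and satisfies
$$\Pi(I-\gamma P)u=\frac{\Pi\,\mathrm{Re}(\zeta\chi)}{\mathrm{Re}\,\zeta}=\mathrm{Re}\,\chi=\Pi(I-\gamma P)e.$$
By Eq. (1), it is the GBC correction. Since $\lambda(B,\gamma)=-\mathrm{Im}\,\zeta/\mathrm{Re}\,\zeta$,
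$$f=\mathrm{Re}\Big[\frac\chi\zeta\Big(1-\frac{\zeta}{\mathrm{Re}\,\zeta}\Big)\Big]=\lambda(B,\gamma)\,\mathrm{Re}(\mathrm i\chi/\zeta).$$
For even $B$, we have $\mathrm i\chi(s)=\chi(s+B/2)$, so $f(s)=\lambda(B,\gamma)\,e(s+B/2)$. The new error is a rotated multiple of the old one. The chain is invariant under rotation, so the same calculation applies in every round.

For $\gamma<1/\sqrt2$, the factor in (i) is less than one. For $\gamma\ge1/\sqrt2$, we have $\lambda(4,\gamma)=\gamma/(\sqrt2-\gamma)\ge1$. ∎

## B Finite-Sample Results

### B.1 Proof of Theorem 11

Let $p_j:=\rho(\mathcal S_j)$ and $Z_i:=R_i+\gamma v^\star(S_i')-v^\star(S_i)$. Theorem 4 gives $|Z_i|\le z:=\sigma+2\Lambda G_1$. Define
$$D_j:=\sum_{i=1}^nw_i\mathbf 1\{S_i\in\mathcal S_j\},\qquad N_j:=\sum_{i=1}^nw_iZ_i\mathbf 1\{S_i\in\mathcal S_j\}.$$

The summands of $D_j$ lie in $[0,M]$ and have mean $p_j$. The multiplicative Chernoff bound gives $D_j\ge np_j/2$, except with probability at most $\exp(-np_j/(8M))\le\exp(-L)$.

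The summands of $N_j$ have mean zero by Eq. (1). Their magnitude is at most $Mz$, and their variance is at most $Mp_jz^2$. Bernstein's inequality gives
$$|N_j|\le z\sqrt{2nMp_jL}+\tfrac23MzL,$$
except with probability at most $2\exp(-L)$.

With probability at least $1-\delta$, both bounds hold for all $j$. Setting $x:=ML/(np)\le1/8$, we then have
$$|N_j|/D_j\le z\big(2\sqrt{2x}+\tfrac43x\big)\le4z\sqrt x.$$
On this event the empirical update is a $\gamma$-contraction in the sup norm, and it moves $v^\star$ by $N_j/D_j$ on bin $j$. Hence
$$\|\hat v^{(k+1)}-v^\star\|_\infty\le\gamma\|\hat v^{(k)}-v^\star\|_\infty+4z\sqrt x.$$
Since $\|\hat v-v^\star\|_\infty\le\|e\|_\infty+\Lambda G_1$, iterating gives $\|\hat v^{(K)}-v^\star\|_\infty\le(\mathrm S)+(\mathrm I)$. Both claims now follow from Theorem 4. ∎

### B.2 Proof of Theorem 12

The reduction uses two standard ideas. We compare a problem with an exactly representable one, as in Amortila et al. (2023), and hide the difference by a birthday argument, as in Mou et al. (2020).

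*Step 1 (Two indistinguishable problems).* Start from a base problem with two states per bin, stationary $\rho$, and $\hat v=0$. Let its error $e$ take values in $[0,1]$, so that the deterministic rewards $r:=(I-\gamma P)e$ lie in $[-1,1]$. Let $u$ be its GBC correction and $f=e-u$. We build two problems on a common state space with $2N$ labels per bin. In both, the axis is the bin index.

- In $M_1$, each base state is replaced by $N$ copies with its reward and equal shares of its mass. A transition follows the base chain and then selects a uniform copy. Within each bin, labels are assigned to copies by a uniformly random permutation. The value of a copy of $s$ is $e(s)$.
- In $M_0$, the bins keep their masses, which are spread uniformly over their labels. From any state in bin $j$, the reward and the next bin are drawn from the base law of $(r(S),\text{bin of }S')$ given $S\in\mathcal S_j$. The next label is uniform in its bin. The value function is $u$, so every $\omega_j$ is zero.

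Both sampling distributions are stationary, and the observed sequence of bins and rewards has the same law in both problems.

Condition on this sequence. Compare the $2n$ observed labels with labels drawn uniformly without replacement from the required bins. In $M_0$, the two laws agree conditionally on no label being repeated. In $M_1$, they agree conditionally on all copy indices being distinct, because the permutations are uniform. Each of these events fails with probability at most $2n^2/N$. For $N>12n^2$, the two data laws are therefore at total variation distance less than $1/3$.

Suppose an estimator meets its guarantee with probability at least $2/3$ on $M_0$ and on every realization of $M_1$. On data from $M_1$, its output satisfies the inequality required for $M_0$ with probability greater than $1/3$. Hence some output $\tilde v$ satisfies the inequalities for $M_0$ and for one realization of $M_1$ simultaneously.

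*Step 2 (Part (i)).* Let $e$ take the values zero and one in every bin. By Proposition 5(i), there is a base problem with
$$\|f\|_\infty\ge\frac{1-\gamma^B}{1-\gamma}-\eta.$$
Let $p$ be its smallest bin mass, which does not depend on $n$. The output from Step 1 is uniformly within $\varepsilon$ of the value of $M_0$ and within $\alpha+\varepsilon$ of the value of $M_1$. Thus $\|f\|_\infty\le\alpha+2\varepsilon$.

*Step 3 (Part (ii)).* Let bin $j$ be $\{a_j,b_j\}$, with $e(a_j)=(j-1)/B$ and $e(b_j)=j/B$. Let $P$ exchange $b_j$ and $a_{j+1}$ for $j<B$ and fix $a_1$ and $b_B$. Take $\rho$ uniform. The axis is ordered in $M_1$, and $Pe=e$.

The chain on bins acts by
$$(\bar Pg)(j)=\tfrac12\,g(\max\{j-1,1\})+\tfrac12\,g(\min\{j+1,B\}),$$
and $u=(1-\gamma)\sum_{t\ge0}\gamma^t\bar P^t\Pi e$. The operator $\bar P$ preserves nondecreasing functions, so $u$ is nondecreasing and the axis is also ordered in $M_0$. Since $\bar P$ is irreducible, $\mathrm{sp}(u)\to0$ as $\gamma\to1$.

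Step 1 and the triangle inequality give
$$1-\mathrm{sp}(u)\le\mathrm{sp}(e-u)\le\alpha\,(1+\mathrm{sp}(u))+2\varepsilon.$$
Therefore $\alpha+2\varepsilon\ge(1-\mathrm{sp}(u))/(1+\mathrm{sp}(u))$, which exceeds $1-\eta$ for all $\gamma$ close enough to one. ∎
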